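# The Price of Laplace Noise for User-Level Differentially Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard recipe for releasing a sample mean under user-level $\varepsilon$-differential privacy (DP) is to bound the contributions of users and add Laplace noise. We ask how much this recipe must lose against the best $\varepsilon$-DP mechanism when arbitrary preprocessing and post-processing are allowed. The samples lie in a known convex body in $\mathbb R^d$, the error is the worst-case expected $\ell_1$-error, $\varepsilon\le1$, and sufficiently many users contribute the maximum number of samples. One use of the Laplace mechanism can always come within a factor $O(\sqrt d)$ of the optimal error. With $O(\log d)$ adaptive uses whose privacy costs sum to $\varepsilon$, a computationally inefficient strategy reduces the factor to $O(\sqrt{\log d})$. Both factors are nearly tight. For large $d$ and $\varepsilon\le d^{-2}$, there are domains on which one round loses a factor $\Omega(\sqrt d/\log d)$, any fixed number of rounds loses a power of $d$, and any number of rounds loses a factor $\Omega(\sqrt{\log d/\log\log d})$.

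## I. Introduction

This article concerns the release of the mean of vector-valued samples under user-level differential privacy (DP) [2], [3]. Mechanisms for this task commonly clip or drop samples to reduce sensitivity, and then add Laplace noise [4]. Rameshwar and Tandon [1] took this structure as canonical. For samples in a simplex, they found the rule with the smallest worst-case error in a natural class of clipping rules.

Their work raises the question of how good the structure itself is. There are two ways to enlarge it. The clipping rule can be replaced by any function of the whole dataset, with any decoder applied to its noisy value. The procedure can also be repeated adaptively, as when a clipping threshold is estimated before it is used. We call the resulting mechanisms *Laplace strategies*, and compare the best of them with the best of all $\varepsilon$-DP mechanisms on a general convex domain.

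Under approximate DP, linear preprocessing with Gaussian noise is nearly optimal for large datasets [7], [8]. The Laplace counterpart for pure DP is the matrix mechanism [6]. Hardt and Talwar [5] showed that, on random polytopes, their $K$-norm mechanism is much more accurate than adding Laplace noise to the mean or to the histogram. This leaves open whether better preprocessing, or adaptivity, closes the gap. The power of noise addition has recently been studied for private selection [9]. Leeman and Manurangsi [10] give a nearly optimal algorithm using Gaussian noise, and note that their technique does not appear to help with Laplace noise. Asi et al. [11] prove lower bounds for Gaussian noise when queries must be sums over users. We know of no earlier separation for the mean that covers arbitrary nonlinear or adaptive Laplace queries.

In this work, we determine the largest ratio between the two errors, over all domains in $\mathbb R^d$ and all $\varepsilon\le1$, when many users contribute the maximum number of samples. The ratio is $d^{1/2-o(1)}$ for one round, and $(\log d)^{1/2-o(1)}$ for unrestricted adaptivity. Our lower bounds are proved for $\varepsilon\le d^{-2}$. Adaptivity therefore shrinks the loss exponentially, but cannot make it a constant.

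## II. Notation and Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $\Pi_{[a,b]}$ for coordinatewise clipping to $[a,b]$. The letters $C,c$ denote positive absolute constants that may change between occurrences. A convex body is a compact convex set with nonempty interior. If $B$ is an origin-symmetric convex body, $\|\cdot\|_B$ is the norm with unit ball $B$. For a matrix, $\|\cdot\|$ is the spectral norm. A standard Laplace vector has independent coordinates with density $e^{-|z|}/2$. Information is measured in nats, and all maps are measurable.

### B. Problem Formulation

There are $L$ users, and user $\ell$ holds $m_\ell$ samples $x^{(\ell)}_j$ from a convex body $K\subset\mathbb R^d$, where $d\ge2$. The body $K$ and the counts $m_\ell$ are public. Let $m^\star=\max_\ell m_\ell$, and let $L^\star$ be the number of users with $m_\ell=m^\star$. For a dataset $\mathcal D$, put
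$$f(\mathcal D)=\frac1{m^\star}\sum_{\ell\le L}\sum_{j\le m_\ell}x_j^{(\ell)}.$$
This is a public multiple of the sample mean, so ratios of errors are the same for both.

### C. Differential Privacy

Two datasets are *neighbours* if they differ only in the samples of one user. In that case $f(\mathcal D)-f(\mathcal D')\in K-K$. A mechanism $M$ is user-level $\varepsilon$-DP if $\Pr[M(\mathcal D)\in S]\le e^\varepsilon\Pr[M(\mathcal D')\in S]$ for all neighbours and all measurable $S$. The *sensitivity* of a vector-valued query $g$ is the supremum of $\|g(\mathcal D)-g(\mathcal D')\|_1$ over neighbours.

**Definition II.1.** Let $B$ be an origin-symmetric convex body. A random vector $\zeta$ is *$(\varepsilon,B)$-admissible* if $\Pr[\zeta\in S]\le e^\varepsilon\Pr[\zeta+u\in S]$ for all $u\in B$ and all measurable $S$.

### D. The Worst-Case Error Metric

The error of a mechanism is
$$\mathcal E(M)=\sup_{\mathcal D}\mathbb E\|M(\mathcal D)-f(\mathcal D)\|_1 ,$$
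and $E^{\rm OPT}$ is its infimum over all user-level $\varepsilon$-DP mechanisms. The bias-plus-noise metric of [1] is an upper bound on $\mathcal E$, so our lower bounds on errors hold for that metric too.

## III. Worst-Case Errors of Laplace Strategies

### A. On Laplace Strategies

**Definition III.1.** An *$r$-round Laplace strategy* first draws data-independent randomness $Y_0$. In round $t\in[r]$, it uses $Y_0,\dots,Y_{t-1}$ to choose a query $g_t$, of any finite dimension, whose sensitivity we denote by $\varepsilon_t$. It receives
$$Y_t=g_t(\mathcal D)+Z_t,$$
where $Z_t$ is a fresh standard Laplace vector. We require $\sum_t\varepsilon_t\le\varepsilon$ for every sequence of answers. The output is any function of $(Y_0,\dots,Y_r)$.

Multiplying the likelihood ratios of the rounds shows that such a strategy is $\varepsilon$-DP. Let $E^{(r)}$ be the infimum of $\mathcal E$ over $r$-round strategies, and let $E^{(\infty)}=\inf_rE^{(r)}$.

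One round already contains the clipping strategies of [1], all $\ell_1$ matrix mechanisms, and rules that bound the contributions of different users jointly. The definition excludes privacy analyses that improve on summing the $\varepsilon_t$, such as the sparse vector technique or amplification by secret subsampling.

### B. On the Distance from Optimality

The following two theorems are our main results.

**Theorem III.1.** *For every convex body $K\subset\mathbb R^d$ and $\varepsilon\in(0,1]$, there is $L_0$ such that, whenever $L^\star\ge L_0$,*
$$E^{(1)}\le C\sqrt d\;E^{\rm OPT}\qquad\text{and}\qquad E^{(r)}\le C\sqrt{\ln d}\;E^{\rm OPT}\ \text{ for }r=4\lceil5\ln d\rceil .$$

**Theorem III.2.** *For every sufficiently large $d$, there are polytopes $K_1,K_2\subset\mathbb R^d$ such that the following hold whenever $\varepsilon\le d^{-2}$ and $L^\star\ge L_0(d,\varepsilon)$.*

*(a) On $K_1$, for every $r\ge1$,*
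$$E^{(r)}\ge\frac{c}{\sqrt{\ln d}}\Big(\frac d{\ln d}\Big)^{1/(2^{r+1}-2)}E^{\rm OPT}.$$

*(b) On $K_2$,*
$$E^{(\infty)}\ge c\sqrt{\frac{\ln d}{\ln\ln d}}\;E^{\rm OPT}.$$

We add three remarks. First, the factor in (a) is $c\sqrt d/\ln d$ for $r=1$, and a polylogarithmic factor requires at least $(1-o(1))\log_2\ln d$ rounds. Second, the ratios are invariant under scaling and translation, so $K_1$ and $K_2$ can be placed inside the simplex used in [1]. Third, Theorem III.1 rests on Proposition IV.1 below, which needs no assumption on the users and applies to any statistic. In particular, it applies to clipped means with heterogeneous contributions.

## IV. Strategies That Attain the Upper Bounds

We show that Laplace strategies can compete with any admissible noise, in every coordinate at once.

**Proposition IV.1.** *Let $\varepsilon\in(0,1]$. Let $F$ be an $\mathbb R^d$-valued statistic with $F(\mathcal D)-F(\mathcal D')\in B$ for all neighbours. Let $\zeta$ be $(\varepsilon,B)$-admissible, with $a_j=\mathbb E|\zeta_j|<\infty$. Then there are Laplace strategies with $1$ and with $4\lceil5\ln d\rceil$ rounds whose expected errors in coordinate $j$ are at most $C\sqrt d\,a_j$ and $C\sqrt{\ln d}\,a_j$, respectively, for every $j$ and every dataset.*

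Admissibility forces $a_j>0$, so we rescale the coordinates and assume $a_j=1$. We begin by smoothing the noise.

**Lemma IV.1.** *There is an even, positive probability density $p$ such that*
$$|\ln p(z)-\ln p(z')|\le\min\{\varepsilon\|z-z'\|_B,\ \|z-z'\|_1\}\tag{1}$$
*and $\int|z_j|\,p(z)\,dz\le6$ for all $j$.*

*Proof.* Multiply $\zeta$ by a random sign and add a standard Laplace vector. The resulting density $p_0$ is even, its coordinates have absolute means at most $2$, and $\ln p_0$ is $1$-Lipschitz in $\ell_1$. Admissibility gives $p_0(z+u)\le e^{\varepsilon(\|u\|_B+1)}p_0(z)$ for all $z,u$. Hence
$$p_1(z)=\sup_u\,p_0(z+u)e^{-\varepsilon\|u\|_B}$$
is even, obeys (1), and lies between $p_0$ and $e^\varepsilon p_0$. Normalizing $p_1$ gives a density $p\le e\,p_0$. ∎

From now on, $\zeta$ has density $p$. Markov's inequality gives $\Pr[|\zeta_j|<12]\ge1/2$.

### A. One Round

**Lemma IV.2.** *One query of sensitivity at most $\varepsilon/2$ yields an estimate $\widehat F$ with $\mathbb E(\widehat F_j-F_j)^2\le Cd$ for all $j$.*

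*Proof.* Let $J=\mathbb E[\nabla\ln p(\zeta)\,\nabla\ln p(\zeta)^\top]$. By (1), $u^\top Ju\le\varepsilon^2$ for $u\in B$. For any $u\in\mathbb R^d$, integration by parts gives
$$u_j\Pr[|\zeta_j|<12]=-\mathbb E\big[\Pi_{[-12,12]}(\zeta_j)\,\langle\nabla\ln p(\zeta),u\rangle\big],$$
so $|u_j|\le24\sqrt{u^\top Ju}$. Thus $J$ is invertible. Taking $u$ to be the $j$th column of $J^{-1}$ gives $(J^{-1})_{jj}\le24^2$.

The query $J^{1/2}F/(2\sqrt d)$ has sensitivity at most $\varepsilon/2$. Multiplying its answer by $2\sqrt d\,J^{-1/2}$ gives an unbiased estimate whose $j$th coordinate has variance $8d\,(J^{-1})_{jj}$. ∎

### B. Many Rounds

We generate about $\ln d$ independent samples of $F+\kappa\zeta$, with $\kappa$ of order $\ln d$, and take their median. Each sample takes about $\ln d$ stages to generate. We stagger the runs and combine their stages so that a round has, up to a constant, the privacy cost of a single stage.

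The Poisson representation of a sample used below is from [13], [14]. Random thinning was used in [10] to widen the gap between the two best candidates of a selection problem.

Set $R=2\lceil5\ln d\rceil$ and $\kappa=38400R$. Put $b_0=\tau_0=0$ and, for $s\ge1$,
$$b_s=8\cdot4^s,\qquad\tau_s=4^s/100,\qquad\eta_s=1200(\tau_s-\tau_{s-1})\ge9\cdot4^s .$$

**Candidates.** There are $R$ runs. Each has an independent Poisson process of *candidates* $(z_i,T_i)\in\mathbb R^d\times(0,\infty)$ with Lebesgue intensity. Each candidate carries a *tag*, which is an infinite string of fair bits. All of this is part of $Y_0$. The *score* of candidate $i$ at $y\in\mathbb R^d$ is
$$q_i(y)=\ln\frac{\kappa^{-d}p((z_i-y)/\kappa)}{T_i}.$$
The mapping theorem for Poisson processes gives the following property for each fixed $y$.

> **(P)** The *arrival times* $e^{-q_i(y)}$ form a unit-rate Poisson process. Listed in order of arrival, the *offsets* $(z_i-y)/\kappa$ are i.i.d. with density $p$. Arrival times, offsets and tags are mutually independent.

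Given a bit string $w$, consider the candidates whose tags begin with $w$. The *leader* of $w$ at $y$ is the one with the highest score, with ties broken arbitrarily. The *lead* of $w$ is the difference between the two highest scores. By (P) and (1), these are almost surely defined for all $w$ and $y$.

**Queries.** The first round computes $\widehat F$ as in Lemma IV.2. It is followed by rounds numbered $t=1,\dots,2R-1$. In round $t$, run $k$ is *live at stage* $s=t-k+1$ if $s\in[R]$ and the run has not been dropped. It then holds a string of length $b_{s-1}$. Let $\Gamma_s$ be the lead of this string at $F(\mathcal D)$, and define
$$\chi=\max\Big\{0,\ \max_{\text{live }s}(\tau_s-\Gamma_s)\Big\},\qquad H_s=\text{the length of }[\tau_{s-1},\tau_s]\cap[\chi,\infty).$$

The query has one block for each live stage $s$, indexed by the strings of length $b_s-b_{s-1}$. The block equals $2400H_s$ at the string formed by the next $b_s-b_{s-1}$ bits of the tag of the leader at $F(\mathcal D)$. It is zero elsewhere.

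If exactly one noisy entry of the block exceeds $\eta_s$, the run appends the index of that entry to its string. Otherwise the run is dropped. A run *completes* if it passes stage $R$.

**Output.** If fewer than $R/2$ runs complete, output $\widehat F$. Otherwise, for each of the first $R/2$ completed runs, take the location $z_i$ of the leader of its final string at $\widehat F$. Output the coordinatewise lower median of these locations, with coordinate $j$ clipped to $[\widehat F_j-d^3,\widehat F_j+d^3]$.

**Lemma IV.3.** *The sensitivities of all $2R$ queries sum to at most $\varepsilon$.*

*Proof.* Fix a round after the first, and neighbours $\mathcal D,\mathcal D'$. Primes denote quantities for $\mathcal D'$. By (1), each score changes by at most $\varepsilon/\kappa$. Each lead, and hence $\chi$, changes by at most $2\varepsilon/\kappa$.

Let $s^*$ be the highest live stage whose leaders for $\mathcal D$ and $\mathcal D'$ differ, with $s^*=0$ if there is none. Above $s^*$ the leaders agree. Since the intervals $[\tau_{s-1},\tau_s]$ do not overlap,
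$$\sum_{s>s^*}|H_s-H'_s|\le|\chi-\chi'|\le2\varepsilon/\kappa .$$

Suppose $s^*>0$. Comparing the scores of the two different leaders gives $\Gamma_{s^*}+\Gamma'_{s^*}\le2\varepsilon/\kappa$. Also,
$$\sum_{s\le s^*}H_s\le\max\{\tau_{s^*}-\chi,0\}\le\Gamma_{s^*},$$
and the same holds for $\mathcal D'$. So $\sum_{s\le s^*}(H_s+H_s')\le2\varepsilon/\kappa$.

The query therefore has sensitivity at most $9600\,\varepsilon/\kappa=\varepsilon/(4R)$. The $2R-1$ such rounds cost less than $\varepsilon/2$, and the first round costs at most $\varepsilon/2$. ∎

**Lemma IV.4.** *For every dataset, with probability at least $1-2d^{-3}$, at least $R/2$ runs complete and the final string of every completed run has lead greater than $2d^4$ at $F(\mathcal D)$.*

*Proof.* All leaders and leads in this proof are taken at $F(\mathcal D)$. Draw the noise of every block in advance. For run $k$, let $\mathcal B_{k,0}$ be the event that the empty string has lead less than $\tau_1$. For $s\in[R]$, let $\mathcal B_{k,s}$ be the event that at least one of the following occurs:

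1. some noise entry of the run's stage-$s$ block has magnitude at least $\eta_s$;
2. for some string $w$ of length $b_{s-1}$, the first $b_s$ tag bits of the leader of $w$ form a string with lead less than $\tau_{s+1}$.

Events belonging to different runs are independent.

Fix $w$, and extend it by the next $n$ tag bits of its leader. By (P) and thinning, the new string has lead distributed as $\ln(1+2^nU_2/U_1)$, where $U_1,U_2$ are independent standard exponentials. This is less than $\tau$ with probability at most $2^{-n}(e^\tau-1)$. Thus $\Pr[\mathcal B_{k,0}]\le e^{0.04}-1<1/20$, and for $s\ge1$,
$$\Pr[\mathcal B_{k,s}]\le2^{b_s}e^{-9\cdot4^s}+2^{2b_{s-1}-b_s}e^{\tau_{s+1}}\le2e^{-2.7\cdot4^s}\le20^{-(s+1)} .$$

If run $k$ passes stage $s$ and $\mathcal B_{k,s}$ does not occur, then the accepted entry has a nonzero true value, so the run has appended its leader's bits. Consequently:

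> $(*)$ If run $k$ holds a string of length $b_s$ and $\mathcal B_{k,s}$ does not occur, that string has lead at least $\tau_{s+1}$.

Let $X_k$ be the largest value of $s+1$ for which $\mathcal B_{k,s}$ occurs, or $0$ if none occurs. We claim that every dropped run $k$ satisfies $k'\le k<k'+X_{k'}$ for some $k'$.

If $X_k>0$, take $k'=k$. Otherwise, let $s$ be the stage at which run $k$ is dropped. Had $H_s$ equalled $\tau_s-\tau_{s-1}$, the nonzero entry would have been $2\eta_s$ and the run would have passed. Hence $\chi>\tau_{s-1}$, so some live run $k'$, at a stage $s'$, has $\tau_{s'}-\Gamma_{s'}>\tau_{s-1}$. This forces $s'\ge s$ and $\Gamma_{s'}<\tau_{s'}$. By $(*)$, the event $\mathcal B_{k',s'-1}$ occurs. Therefore $X_{k'}\ge s'>s'-s=k-k'\ge0$, which proves the claim.

At most $\sum_kX_k$ runs are thus dropped. The $X_k$ are independent, with $\mathbb Ee^{X_k}\le\sum_{n\ge0}(e/20)^n<1.16$. Hence
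$$\Pr\Big[\sum_kX_k>R/2\Big]\le(1.16\,e^{-1/2})^R\le e^{-R/3}\le d^{-3}.$$
Finally, some $\mathcal B_{k,R}$ occurs with probability at most $R\,20^{-R-1}\le d^{-3}$. If none does, $(*)$ shows that every final lead is at least $\tau_{R+1}>2d^4$. ∎

*Proof of Proposition IV.1.* Lemma IV.2 settles the case of one round. For the adaptive strategy, fix a dataset and write $F=F(\mathcal D)$. Let $\mathcal G$ be the event that the conclusion of Lemma IV.4 holds and $\|\widehat F-F\|_\infty\le d^3$. Chebyshev's inequality gives $\Pr[\mathcal G^c]\le Cd^{-3}$.

On $\mathcal G$, moving from $F$ to $\widehat F$ changes each score by at most $d^4$, by (1). The final strings therefore have the same leaders at $F$ and at $\widehat F$.

Now condition on the arrival times at $F$, the tags, and all the Laplace noise. These determine every answer, the event $\mathcal G$, and the leaders at $F$. By (P), the offsets of the leaders of the completed runs remain i.i.d. with density $p$. So on $\mathcal G$, the error before clipping is $\kappa$ times the coordinatewise median of $n=R/2\ge4$ independent copies of $\zeta$. Clipping cannot increase this error.

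The density of $\zeta_j$ is even, has a $1$-Lipschitz logarithm, and gives mass at least $1/2$ to $[-12,12]$. It is therefore at least an absolute constant on $[-24,24]$. So $P(x)=\Pr[\zeta_j>x]$ is at most $1/2-cx$ for $0\le x\le24$, and at most $3/x$ for all $x>0$. By the Chernoff bound, the median exceeds $x$ in magnitude with probability at most $2[4P(x)(1-P(x))]^{n/2}$. Integrating over $x$ bounds its absolute mean by $C/\sqrt n$.

On $\mathcal G^c$, the error in coordinate $j$ is at most $d^3+|\widehat F_j-F_j|$. The expected error in this coordinate is thus at most
$$C\kappa/\sqrt R+d^3\Pr[\mathcal G^c]+\sqrt{Cd\Pr[\mathcal G^c]}\le C\sqrt{\ln d}.\qquad∎$$

*Proof of Theorem III.1.* Let $\alpha^\star$ be the infimum of $\mathbb E\|\zeta\|_1$ over $(\varepsilon,K-K)$-admissible vectors. Apply Proposition IV.1 with $F=f$ and sum over the coordinates. This bounds the two errors by $C\sqrt d\,\alpha^\star$ and $C\sqrt{\ln d}\,\alpha^\star$. Proposition A.1 in the appendix gives $E^{\rm OPT}\ge\alpha^\star/2$ for large $L^\star$. ∎

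## V. Lower Bounds for All Laplace Strategies

We put a Gaussian prior on a family of datasets and bound the information that a strategy can collect. On a suitable domain, a query reveals little unless the current posterior is far from Gaussian. We show that a posterior cannot be far from Gaussian at many scales at once. To examine a given scale, we condition on a noisy copy of the parameter, as in stochastic localization [15].

Let $\phi(x)=|x|-1+e^{-|x|}$ and $\Phi(v)=\sum_j\phi(v_j)$. The divergence between standard Laplace vectors centred at $v$ and $v'$ equals $\Phi(v-v')$. The function $\phi$ is convex and $1$-Lipschitz, and $\phi(x)\le\min\{|x|,x^2/2\}$.

We use four published facts. In the first three, $\xi$ is an independent standard Gaussian vector, and $X$ has law $\gamma=\mathcal N(\mu,I/\lambda)$.

- **(F1)** [16] If $\psi$ is $\ell$-Lipschitz in $\ell_2$, then $\int\psi\,d\pi-\int\psi\,d\gamma\le\ell\sqrt{2D(\pi\|\gamma)/\lambda}$ for every probability law $\pi$.
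- **(F2)** [17] If $g$ is Lipschitz with Jacobian $Dg$ and $\Phi$ is convex, then $\mathbb E\Phi(g(X)-\mathbb Eg(X))\le\mathbb E\Phi\big(\tfrac{\pi}{2\sqrt\lambda}Dg(X)\xi\big)$.
- **(F3)** [18] If $\theta$ has a finite second moment, then $I(\theta;\sqrt s\,\theta+\xi)=\frac12\int_0^s\mathbb E\big\|\theta-\mathbb E[\theta\mid\sqrt{x}\,\theta+\xi]\big\|_2^2\,dx$.
- **(F4)** [19] The largest singular value of an $s\times d$ standard Gaussian matrix exceeds $\sqrt s+\sqrt d+x$ with probability at most $e^{-x^2/2}$. For $s\ge d$, the same bound holds for the smallest singular value falling below $\sqrt s-\sqrt d-x$.

### A. The Information in Adaptive Queries

**Lemma V.1.** *Let $\theta\sim\mathcal N(0,I_d)$, let $Y_0$ be independent of $\theta$, and let $Y_t=g_t(\theta)+Z_t$ for $t\in[r]$, with fresh standard Laplace vectors $Z_t$. The map $g_t$ and a weight $w_t\ge0$ are determined by $Y_0,\dots,Y_{t-1}$, and $\sum_tw_t\le1$. Suppose that, for every history:*

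*(i) $\|g_t(x)-g_t(x')\|_1\le w_t\Lambda\|x-x'\|_2$ for all $x,x'$;*

*(ii) $\mathbb E\Phi(g_t(X)-\mathbb Eg_t(X))\le w_t(A_1\lambda^{-1/2}+A_2\lambda^{-1})$ whenever $X\sim\mathcal N(\mu,I/\lambda)$ with $\mu\in\mathbb R^d$ and $\lambda\ge1$.*

*Then $I_t=I(\theta;Y_0,\dots,Y_t)$ satisfies*
$$I_t\le A_1+A_2+\Lambda\sqrt{2I_{t-1}}\qquad(t\in[r]),\tag{2}$$
$$I_r\le2A_1e^{T/2}+2A_2+8\Lambda^2/T\qquad(T>0).\tag{3}$$

*Proof.* Write $Y=(Y_0,\dots,Y_r)$. Comparing with the law of $Y$ at $\theta=0$ gives $I_r\le\Lambda\,\mathbb E\|\theta\|_2<\infty$.

*Step 1: distance from a Gaussian is a derivative.* For $\lambda\ge1$, let $W=\sqrt{\lambda-1}\,\theta+\xi$, with $\xi$ independent of everything else. Given $W$, the law of $\theta$ is $\mathcal N(\mu_0,I/\lambda)$, where $\mu_0=\mathbb E[\theta\mid W]$.

Let $V$ be any function of $Y$. Let $\pi$ be the law of $\theta$ given $(V,W)$, and let $\mu$ be its mean. Define
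$$\delta_V=D\big(\pi\,\|\,\mathcal N(\mu,I/\lambda)\big),\qquad I_V(\lambda)=I(\theta;V\mid W).$$
Expanding the Gaussian log-density gives
$$I_V(\lambda)=\mathbb E\delta_V+\tfrac\lambda2\,\mathbb E\|\mu-\mu_0\|_2^2.\tag{4}$$
The chain rule gives $I_V(\lambda)=I(\theta;V)+I(\theta;W\mid V)-I(\theta;W)$. Apply (F3) with and without conditioning on $V$. By orthogonality, $I_V$ is absolutely continuous with $I_V'=-\frac12\mathbb E\|\mu-\mu_0\|_2^2$. Together with (4), this yields
$$\big(\lambda I_V(\lambda)\big)'=\mathbb E\delta_V\ge0\quad\text{for almost every }\lambda.\tag{5}$$

*Step 2: the gain in one round.* Condition on $W$ and on $V=(Y_0,\dots,Y_{t-1})$. Let $X\sim\mathcal N(\mu,I/\lambda)$, with $\mu$ the posterior mean. The information that $Y_t$ gives about $\theta$ is at most the mean divergence from a Laplace vector centred at $\mathbb Eg_t(X)$, which is $\int\Phi(g_t-\mathbb Eg_t(X))\,d\pi$. The integrand is $w_t\Lambda$-Lipschitz by (i). By (F1) and (ii), the gain is at most
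$$w_t\Big(A_1\lambda^{-1/2}+A_2\lambda^{-1}+\Lambda\sqrt{2\delta_V/\lambda}\Big).$$

*Step 3: summing over rounds.* For $\beta\in[0,1)$, let $t(\beta)$ be the largest $t\le r-1$ with $w_1+\dots+w_t\le\beta$, and put $V_\beta=(Y_0,\dots,Y_{t(\beta)})$. Since $w_{t+1}$ is determined by $Y_0,\dots,Y_t$, the index $t(\beta)$ is a stopping time. On the event $t(\beta)=t$, therefore, $\delta_{V_\beta}=\delta_{(Y_0,\dots,Y_t)}$.

For each $t\in[r]$, we have $t(\beta)=t-1$ on an interval of $\beta$ of length at least $w_t$. The chain rule, Step 2 and Jensen's inequality now give
$$\lambda I_Y(\lambda)\le A_1\sqrt\lambda+A_2+\Lambda\int_0^1\sqrt{2\lambda\,\mathbb E\delta_{V_\beta}}\;d\beta.\tag{6}$$
At $\lambda=1$, (4) gives $\mathbb E\delta_{V_\beta}\le I(\theta;V_\beta)\le I_{r-1}$. This proves (2) for $t=r$. Truncating the experiment proves it for every $t$.

*Step 4: averaging over scales.* Put $j(u)=e^uI_Y(e^u)$ and $j_\beta(u)=e^uI_{V_\beta}(e^u)$. These are nondecreasing by (5), and $0\le j_\beta\le j$ by data processing. By (5) and (6), for almost every $u\in[0,T]$,
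$$j(u)\le A_1e^{T/2}+A_2+\Lambda\int_0^1\sqrt{2j_\beta'(u)}\,d\beta .$$

Let $\omega(u)=(1-u/T)^2$. Then $\nu=-\omega'=2\sqrt\omega/T$ is a probability density on $[0,T]$. Set $\bar j=\int_0^T\nu j$. Integration by parts gives $\int_0^T\omega j_\beta'\le\int_0^T\nu j_\beta\le\bar j$. By Cauchy–Schwarz,
$$\int_0^T\nu\sqrt{j_\beta'}=\frac2T\int_0^T\sqrt{\omega j'_\beta}\le2\sqrt{\bar j/T}.$$
Hence
$$\bar j\le A_1e^{T/2}+A_2+\Lambda\sqrt{8\bar j/T}\le A_1e^{T/2}+A_2+\bar j/2+4\Lambda^2/T.$$
Since $I_r=j(0)\le\bar j<\infty$, this proves (3). ∎

### B. The Hard Domains

Let $d$ be large and let $16d\le N\le d^2$. For an $N\times d$ matrix $G$, write $G_S$ for the submatrix with rows in $S$.

**Lemma V.2.** *There is an $N\times d$ matrix $G$ whose singular values lie in $[\sqrt N/2,\,2\sqrt N]$, such that for all nonempty $S\subseteq[N]$ and all $a\in\mathbb R^N$,*
$$\|G_S\|\le\sqrt d+4\sqrt{|S|\ln(eN/|S|)},\tag{7}$$
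$$\|G^\top a\|_2\le C\big(\sqrt d\,\|a\|_2+\sqrt{\ln d}\,\|a\|_1\big).\tag{8}$$

*Proof.* Take $G$ to be standard Gaussian. By (F4) with $x=\sqrt d$, the first property fails with probability at most $2e^{-d/2}$. For sets of size $s$, use $x=3\sqrt{s\ln(eN/s)}$ and $\binom Ns\le(eN/s)^s$. Then (7) fails with probability at most $\sum_{s\ge1}e^{-3.5s}<0.04$. Fix a matrix with both properties.

To deduce (8), we use the block decomposition familiar from [21]. Let $s=\lceil d/\ln d\rceil$, so that $\|G_S\|\le C\sqrt d$ whenever $|S|\le s$. Split $a$ into blocks $a^{(1)},a^{(2)},\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $\|a^{(i+1)}\|_2\le\|a^{(i)}\|_1/\sqrt s$. Summing over the blocks gives $\|G^\top a\|_2\le C\sqrt d\,(\|a\|_2+\|a\|_1/\sqrt s)$. ∎

Let $v_1,\dots,v_N$ be the rows of $G$, and put $K(N)=\operatorname{conv}\{\pm v_1,\dots,\pm v_N\}$. The next bound is the Gaussian version of an estimate in [5], and is proved by the triangulation argument of [20].

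**Lemma V.3.** *On $K(N)$, we have $E^{\rm OPT}\le Cd^{3/2}\sqrt{\ln(eN/d)}/\varepsilon$.*

*Proof.* Write $K=K(N)$, so that $K-K=2K$. Adding noise with density proportional to $e^{-\varepsilon\|z\|_K/2}$ is $\varepsilon$-DP. This noise is distributed as $\rho U$, where $U$ is uniform on $K$ and $\rho$ is an independent Gamma variable with mean $2(d+1)/\varepsilon$ [5, Remark 4.2].

Triangulate $K$ into simplices, each spanned by the origin and $d$ vertices $\pm v_i$, $i\in S$. On such a simplex, $U=\sum_{i\in S}\pm t_iv_i$, where the barycentric coordinates satisfy $\mathbb Et_i^2=2/((d+1)(d+2))$. By (7),
$$\mathbb E\|U\|_2^2\le\frac2d\max_{|S|=d}\|G_S\|^2\le C\ln(eN/d).$$
The bound follows from $\|U\|_1\le\sqrt d\,\|U\|_2$. ∎

We now pass from datasets to the Gaussian experiment.

**Lemma V.4.** *Let $\varepsilon\le d^{-2}$, $1\le\Lambda\le d$ and $L^\star\ge L_0(d,\varepsilon)$. Every $r$-round Laplace strategy $M$ on $K(N)$ induces an experiment satisfying the hypotheses of Lemma V.1, with this $\Lambda$ and with*
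$$A_1=C\Lambda\sqrt{\ln d},\qquad A_2=C\Lambda^2d/N .$$
*If $I_r\le d$ in this experiment, then $\mathcal E(M)\ge c\Lambda d/\varepsilon$.*

*Proof.* Let $n$ be a large integer depending on $d$ and $\varepsilon$. Form $N$ groups, each of $n$ users with $m_\ell=m^\star$. For $h\in\{-n,\dots,n\}^N$, define a dataset $\mathcal D_h$ as follows. All samples of the first $|h_i|$ users of group $i$ equal $\operatorname{sign}(h_i)v_i$, and all other samples are zero. Then $f(\mathcal D_h)=G^\top h$, and adjacent grid points give neighbouring datasets.

Extend each query $h\mapsto g_t(\mathcal D_h)$ to $[-n,n]^N$ by multilinear interpolation on the grid cells. Each partial derivative of the extension is an average of differences along edges, so it has $\ell_1$-norm at most $\varepsilon_t$.

Put $\sigma=\Lambda/(2N\varepsilon)$ and $w_t=\varepsilon_t/\varepsilon$. In the experiment, we run $M$ but evaluate the extended queries at $h(\theta)=\Pi_{[-n,n]}(\sigma G\theta)$.

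*Hypothesis (i).* We have $\|Gx\|_1\le\sqrt N\,\|Gx\|_2\le2N\|x\|_2$. The Lipschitz constant of a query is therefore at most $2N\sigma\varepsilon_t=w_t\Lambda$.

*Hypothesis (ii).* At almost every point, the Jacobian of a query is $\sigma PG$, where $P$ depends on the point and has columns of $\ell_1$-norm at most $\varepsilon_t$. The rows $P_j$ of $P$ thus satisfy
$$\sum_j\|P_j\|_1\le N\varepsilon_t,\qquad\sum_j\|P_j\|_2^2\le N\varepsilon_t^2.$$
Given the point, coordinate $j$ of the vector on the right of (F2) is a centred Gaussian. By (8), its standard deviation is at most $x_j+y_j$, where
$$x_j=C\sigma\sqrt{(\ln d)/\lambda}\;\|P_j\|_1,\qquad y_j=C\sigma\sqrt{d/\lambda}\;\|P_j\|_2 .$$
Its expected value under $\phi$ is at most $\min\{x_j+y_j,(x_j+y_j)^2/2\}\le2x_j+2y_j^2$. Summing over $j$, and using $w_t^2\le w_t$, gives (ii).

*The error.* Let $\bar h$ be the grid point nearest to $h(\theta)$. Given $\theta$, the density of the transcript in the experiment is at most
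$$e^{\varepsilon\|h(\theta)-\bar h\|_1}\le e^{\varepsilon N/2}<2$$
times its density on $\mathcal D_{\bar h}$. The output $\widehat Q$ of the experiment therefore satisfies $\mathbb E\|\widehat Q-G^\top\bar h\|_1\le2\mathcal E(M)$.

Choose $n$ so large that $\mathbb E\|\bar h-\sigma G\theta\|_2\le\sqrt N$ for every $\Lambda\le d$. With $Q=\sigma G^\top G\theta$, we obtain
$$\alpha:=\mathbb E\|\widehat Q-Q\|_1\le2\mathcal E(M)+2N\sqrt d\le2\mathcal E(M)+2\sqrt d/\varepsilon .$$

The differential entropy of $Q$ is at least $d\ln(\sqrt{2\pi e}\,\sigma N/4)$. That of $Q-\widehat Q$ is at most $d\ln(2e\alpha/d)$, because Laplace vectors maximize entropy for a given mean $\ell_1$-norm. The difference of these entropies is a lower bound on $I_r$. Hence $I_r\le d$ implies $\alpha\ge c\sigma Nd=c\Lambda d/(2\varepsilon)$. For large $d$, the term $2\sqrt d/\varepsilon$ is absorbed. ∎

*Proof of Theorem III.2.* Let $c_1$ be a small absolute constant, and take $d$ large.

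(a) Take $N=d^2$ and $K_1=K(N)$. Put $q=2^{1-r}$, and
$$\Lambda=c_1\sqrt d\,(d/\ln d)^{1/(2^{r+1}-2)},$$
which lies in $[1,d]$. Lemma V.4 gives $A_1+A_2\le a\Lambda^2$, where $a=C\sqrt{\ln d}/\Lambda\le1$.

By (2), the numbers $x_t=I_t/\Lambda^2$ satisfy $x_0=0$ and $x_t\le a+\sqrt{2x_{t-1}}$. Induction gives $x_t\le4a^{2^{1-t}}$. Since $(2-q)/(2^{r+1}-2)=q/2$,
$$I_r\le C\Lambda^{2-q}(\ln d)^{q/2}=Cc_1^{2-q}d\le d .$$
Lemma V.4 now gives $E^{(r)}\ge c\Lambda d/\varepsilon$. Lemma V.3 gives $E^{\rm OPT}\le Cd^{3/2}\sqrt{\ln d}/\varepsilon$. Dividing proves (a).

(b) Take $N=d\lceil\ln d\rceil$, $K_2=K(N)$ and $\Lambda=c_1\sqrt{d\ln d}$. By (3) with $T=\frac12\ln d$, for every $r$,
$$I_r\le Cc_1d^{3/4}\ln d+Cc_1^2d\le d .$$
Hence $E^{(\infty)}\ge cd^{3/2}\sqrt{\ln d}/\varepsilon$. Lemma V.3 gives $E^{\rm OPT}\le Cd^{3/2}\sqrt{\ln\ln d}/\varepsilon$, which proves (b). ∎

## VI. Conclusion

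We compared preprocessing followed by Laplace noise with the best pure DP mechanism for the sample mean, when many users contribute the maximum number of samples. Over convex domains and $\varepsilon\le1$, the largest loss is $d^{1/2-o(1)}$ for one round and $(\log d)^{1/2-o(1)}$ with unrestricted adaptivity. On the hard domains, no refinement of the bounding rule removes this loss.

Several questions remain open. We have not proved the lower bounds for constant $\varepsilon$, or the comparison with $E^{\rm OPT}$ for small $L^\star$. The exact loss for a fixed $r\ge2$ is unknown, and a factor $\sqrt{\log\log d}$ separates our adaptive bounds. Our adaptive strategy is also not computationally efficient, and an efficient version would be of interest.

## Appendix: Reducing Arbitrary Mechanisms to Noise Addition

For linear queries on unbounded datasets, it is known that data-independent noise is essentially optimal [12]. We prove the version needed here, for convex domains and user-level neighbours. Recall that $\alpha^\star$ is the infimum of $\mathbb E\|\zeta\|_1$ over $(\varepsilon,K-K)$-admissible vectors. It is finite, as the noise with density proportional to $e^{-\varepsilon\|z\|_{K-K}}$ shows.

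**Proposition A.1.** *There is $L_0=L_0(K,\varepsilon)$ such that $E^{\rm OPT}\ge\alpha^\star/2$ whenever $L^\star\ge L_0$.*

*Proof.* Let $\alpha_n$ be the optimal error for the sum of $n$ users holding one sample each. Fixing the data of some users shows that $\alpha_n$ is nondecreasing. It also shows that $E^{\rm OPT}\ge\alpha_{L^\star}$: give each user with $m_\ell=m^\star$ identical samples, and fix the rest. Since $\alpha_n\le\alpha^\star$, it suffices to prove that $\alpha_\infty=\lim_n\alpha_n$ is at least $\alpha^\star$.

Let $x_1,x_2,\dots$ be dense in $K$, and fix $x_0\in K$. Take an $\varepsilon$-DP mechanism for $k^2$ users with error at most $\alpha_\infty+1/k$. By first permuting the users at random, we may assume that it ignores their order.

Draw $h$ uniformly from $[k]^k$. Give the value $x_i$ to $h_i$ users for each $i\in[k]$, and give $x_0$ to the remaining users. Let $\zeta_k$ be the output of the mechanism minus the true sum.

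Fix distinct $i,j\in[k]$. Moving one user from $x_i$ to $x_j$ produces a neighbouring dataset, shifts the sum by $x_j-x_i$, and changes the law of $h$ by at most $2/k$ in total variation. So for every continuous $\psi:\mathbb R^d\to[0,1]$,
$$\mathbb E\psi(\zeta_k)\le e^\varepsilon\big(\mathbb E\psi(\zeta_k+x_j-x_i)+2/k\big).$$

The vectors $\zeta_k$ have bounded mean norm, so a subsequence converges in law to some $\zeta$ with $\mathbb E\|\zeta\|_1\le\alpha_\infty$. In the limit, $\mathbb E\psi(\zeta)\le e^\varepsilon\,\mathbb E\psi(\zeta+u)$ for a dense set of $u\in K-K$, and hence for all $u\in K-K$. Thus $\zeta$ is admissible, and $\alpha^\star\le\alpha_\infty$. ∎
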